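\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cN}{\mathcal N}
\newcommand{\bA}{\mathbb A}
\newcommand{\lmax}{\ell_{\max}}
\newcommand{\Gcl}{G_{\mathrm{cl}}}
\newcommand{\Gp}{G_{\mathrm{pure}}}

\begin{document}

\title{\bf Extremum Problems with Total Variation Distance for Matrix-Valued Measures and Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the maximum of a linear pay-off over a total variation ball when the nominal measure and the pay-off are operators. The water-filling theorem of Charalambous, Tzortzis, Loyka and Charalambous solves the commutative case. We remove the commutativity assumption. On an arbitrary von Neumann algebra, the maximum is given exactly by a water-filling rule with two levels, applied to the components of a decomposition of the nominal state. An explicit integral formula, which involves no decomposition, determines the increase of the pay-off within the factor $\coth 1<1.32$ for every state, pay-off, radius and dimension. It is exact for commuting pairs, pure states and matrix-valued measures of rank one. The commutative formula, by contrast, can be wrong by an unbounded factor. In finite dimensions we characterize all extremum states, and for a pure nominal state we obtain one in closed form.

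\noindent{\bf Keywords:} Total variation distance, trace distance, water-filling, extremum states.
\end{abstract}

\section{Introduction}

A total variation ball is a standard model for a distribution that is known only approximately. Its usefulness rests on the fact that a linear functional can be maximized over it explicitly. Charalambous, Tzortzis, Loyka and Charalambous \cite[Theorem IV.1]{CTLC} proved that, on a finite alphabet, the maximizer drains the lowest level sets of the pay-off in order and places the drained mass on the highest one. This water-filling solution is used in minimax dynamic programming \cite{TCC}, and it has counterparts on general probability spaces \cite{JG,Shapiro,KSW}.

The same uncertainty model is natural for the spectral measure of a vector process, which is matrix-valued, and for the state of a quantum system. There the nominal object need not commute with the pay-off, so its mass does not split along level sets and water-filling is not available. We consider the following questions in this setting.
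\begin{itemize}
\item[(a)] The extremum of a linear functional under a total variation constraint.
\item[(b)] The least total variation distance under a linear constraint.
\item[(c)] The relation of both problems to their commutative versions.
\end{itemize}

We work with normal states on a von Neumann algebra, which covers probability measures, matrix-valued measures and density operators together. For a density operator $\mu$, a pay-off $\ell$ and a radius $R$, the central quantity is
\begin{equation}\label{eq:intro}
W(R)=\inf_{a\le b,\ b\ge\lmax}\left\{\frac R2(b-a)+\int_b^\infty\Tr\left(\mu^{1/2}\,\frac{(b-\ell)(a-\ell)}{(w-\ell)^2}\,\mu^{1/2}\right)^{\!+}dw\right\}.
\end{equation}
The results are as follows.
\begin{itemize}
\item[(i)] The largest increase $G(R)$ of the pay-off has an exact water-filling representation, and it always satisfies $\tanh(1)\,W(R)\le G(R)\le W(R)$. The equality $G=W$ holds on a class that strictly contains the setting of \cite{CTLC} (Theorem \ref{thm:main}).
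\item[(ii)] In finite dimensions, every extremum state arises by passing the components of $\mu$ through resolvents of $\ell$. The rule of \cite{CTLC} is the case in which the components are eigenvectors of $\ell$ (Theorems \ref{thm:states} and \ref{thm:pure}).
\item[(iii)] For matrices, the commutative formula is valid at all radii only if $\mu$ and $\ell$ commute. No formula that depends only on the distribution of $\ell$ under $\mu$ approximates $G$ within a constant factor (Proposition \ref{prop:law} and Example B).
\end{itemize}

Section \ref{sec:problems} states the problems and reviews earlier work. Section \ref{sec:abstract} determines the extremum pay-off on abstract spaces, and Section \ref{sec:finite} determines the extremum states in finite dimensions. Section \ref{sec:relation} compares the solution with commutative bounds. Section \ref{sec:examples} contains examples.

\section{Extremum Problems}\label{sec:problems}

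Let $\cN$ be a von Neumann algebra. All functionals on $\cN$ below are normal. A \emph{state} is a positive functional $\nu$ with $\nu(1)=1$. The total variation norm of a functional $\xi$ is $\|\xi\|_{TV}=\sup\{|\xi(x)|:\|x\|\le1\}$. There are three main instances.
\begin{itemize}
\item If $\cN=L^\infty(\Sigma,\sigma)$, states are probability densities and $\|\cdot\|_{TV}$ is the usual total variation. Finite $\Sigma$ gives the setting of \cite[Theorem IV.1]{CTLC}.
\item If $\cN=L^\infty(\Sigma,\sigma;\mathbb C^{n\times n})$, states are normalized positive matrix-valued measures with a density, and $\|\xi\|_{TV}=\int\Tr|d\xi/d\sigma|\,d\sigma$.
\item If $\cN$ consists of all bounded operators on a Hilbert space, states are density operators, $\nu(x)=\Tr\nu x$, and $\|\cdot\|_{TV}$ is the trace norm.
\end{itemize}

Every Hermitian functional has a Jordan decomposition $\xi=\xi^+-\xi^-$ with $\|\xi\|_{TV}=\xi^+(1)+\xi^-(1)$ \cite{Takesaki}. Hence, for states $\mu$ and $\nu$,
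\begin{equation}\label{eq:jordan}
\|\nu-\mu\|_{TV}\le R\iff \mu\le\nu+\delta\ \text{ for some }\delta\ge0\text{ with }\delta(1)\le R/2 .
\end{equation}
For one direction take $\delta=(\nu-\mu)^-$. For the other, $\nu-\mu=(\nu+\delta-\mu)-\delta$ is a difference of two positive functionals of mass $\delta(1)$.

Fix a nominal state $\mu$ and a self-adjoint pay-off $\ell\in\cN$. Let $\ell_{\min}$ and $\lmax$ be the extreme points of the spectrum of $\ell$.

\begin{problem}\label{p1}
For $R>0$, find
\[
D^+(R)=\sup\{\nu(\ell):\nu\text{ a state},\ \|\nu-\mu\|_{TV}\le R\},
\]
or equivalently the gain $G(R)=D^+(R)-\mu(\ell)$.
\end{problem}

\begin{problem}\label{p2}
For $\ell_{\min}<D<\mu(\ell)$, find
\[
R^-(D)=\inf\{\|\nu-\mu\|_{TV}:\nu\text{ a state},\ \nu(\ell)\le D\}.
\]
\end{problem}

The gain is non-decreasing and concave, and it satisfies $0\le G(R)\le R\|\ell\|$ and $G(2)=\lmax-\mu(\ell)$.

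\subsection{Related Extremum Problems}

\begin{itemize}
\item[(1)] In the commutative case the gain of the water-filling solution is
\begin{equation}\label{eq:cl}
\Gcl(R)=\min_{a\le\lmax}\Big\{\frac R2(\lmax-a)+\mu\big((a-\ell)^+\big)\Big\},
\end{equation}
where $a$ is the level at which draining stops. Equivalent expressions in terms of conditional value-at-risk appear in \cite{JG,Shapiro,RBH,KSW}. A recent treatment of finite alphabets is \cite{DeBock}. We use \eqref{eq:cl} as the definition of $\Gcl$ for every pair $(\mu,\ell)$.

\item[(2)] For matrices, Problems \ref{p1} and \ref{p2} are semidefinite programs and can be solved numerically \cite{SC}. Hanson and Datta \cite{HD} give optimality conditions for concave functions on a trace norm ball and find the states of extreme entropy. Since entropy is unitarily invariant, these states can be chosen to commute with $\mu$.

\item[(3)] The work closest to Problem \ref{p1} is that of Shirokov \cite[Section 4.2]{Shirokov}, who bounds the mean energy from below on a trace norm ball. His bound is attained for some states but is not tight in general. Weber et al.\ \cite{Weber} bound expectations on fidelity balls through the first two moments, and Rey-Bellet \cite{RB} studies balls of sandwiched R\'enyi divergences. We know of no earlier explicit formula that determines $G(R)$ within a dimension-free factor.
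\end{itemize}

Several tools below are borrowed. Lemma \ref{lem:dual} is standard convex duality. Converting $\mu\le\nu+\delta$ into a contraction is the factorization of Douglas \cite{Douglas}, and a related step occurs in the theory of smooth entropies \cite{DR}. Weighted harmonic means as bounds for the intersection of two ellipsoids go back at least to Kahan \cite{Kahan}. Integrals of traces of positive parts, as in \eqref{eq:intro}, were used to represent quantum divergences by Frenkel \cite{Frenkel} and by Hirche and Tomamichel \cite{HT}.

\section{Characterization of the Extremum Pay-off on Abstract Spaces}\label{sec:abstract}

The single level in \eqref{eq:cl} is replaced by a pair of levels from
\[
\bA=\{(a,b)\in\mathbb R^2:a\le b,\ b\ge\lmax\}.
\]
For $(a,b)\in\bA$ and $w>b$, define
\[
k_w=\frac{(b-\ell)(a-\ell)}{(w-\ell)^2},\qquad
h_w=\int_w^\infty k_u\,du=\frac{(b-\ell)(a-\ell)}{w-\ell}.
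\]
We write $k_w(x)$ and $h_w(x)$ for the corresponding scalar functions. For a positive functional $\omega$ and a self-adjoint $k\in\cN$, put
\[
\varphi(\omega)=\int_b^\infty\big(\omega(k_w)\big)^+dw,\qquad
\pos_\mu(k)=\sup\{\omega(k):0\le\omega\le\mu\}.
\]
For density operators, the functionals $0\le\omega\le\mu$ are those of the form $\mu^{1/2}T\mu^{1/2}$ with $0\le T\le1$. Thus $\pos_\mu(k)=\Tr(\mu^{1/2}k\mu^{1/2})^+$. For matrix-valued measures the same expression is integrated over $\Sigma$.

A \emph{decomposition} of $\mu$ is a finite family of positive functionals $\mu_j$ with sum $\mu$. Define
\[
\Phi(a,b)=\sup_{\text{decompositions}}\ \sum_j\varphi(\mu_j),\qquad
\Psi(a,b)=\int_b^\infty\pos_\mu(k_w)\,dw .
\]

\begin{theorem}\label{thm:main}
The following statements hold for every $\cN$, $\mu$, $\ell$ and $R>0$.
\begin{itemize}
\item[(1)] The solution of Problem \ref{p1} is
\begin{equation}\label{eq:exact}
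G(R)=\min_{(a,b)\in\bA}\Big\{\frac R2(b-a)+\Phi(a,b)\Big\}.
\end{equation}
\item[(2)] Let $W(R)=\inf_{(a,b)\in\bA}\{\frac R2(b-a)+\Psi(a,b)\}$. Then
\begin{equation}\label{eq:two}
\tanh(1)\,W(R)\le G(R)\le W(R),\qquad \tanh(1)=0.7615\ldots
\end{equation}
\item[(3)] We have $\Phi=\Psi$, and hence $G=W$, in each of the following cases.
\begin{itemize}
\item[(a)] $\mu(\ell x)=\mu(x\ell)$ for all $x\in\cN$. In this case $W=\Gcl$.
\item[(b)] $\mu$ is a pure state.
\item[(c)] $\mu$ is a matrix-valued measure whose density has rank at most one almost everywhere.
\item[(d)] $\cN=\mathbb C^{n\times n}$, and the matrices $\mu^{1/2}P_i\mu^{1/2}$ commute with each other, where the $P_i$ are the eigenprojections of $\ell$.
\end{itemize}
\end{itemize}
\end{theorem}

Part (1) is proved in Section \ref{sub:exact}, and parts (2) and (3) in Section \ref{sub:explicit}.

\subsection{Equivalent Extremum Problem of $D^+(R)$}\label{sub:exact}

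Throughout, $A=b-\ell\ge0$ and $t=b-a$. When $t>0$, the map
\[
w\mapsto s=\frac{w-b}{w-a}
\]
is a bijection from $(b,\infty)$ onto $(0,1)$. In that case define
\begin{equation}\label{eq:UV}
U_w=\frac1{\sqrt s}\,\frac{w-b}{w-\ell},\qquad V_w=\frac1{\sqrt{1-s}}\,\frac{b-\ell}{w-\ell}.
\end{equation}
Using $1-s=t/(w-a)$, one checks that
\begin{equation}\label{eq:id}
\sqrt s\,U_w+\sqrt{1-s}\,V_w=1,\qquad AU_w^2+tV_w^2=\frac{(w-a)A}{w-\ell}=A-h_w .
\end{equation}
If $A$ is invertible, then also
\begin{equation}\label{eq:harm}
A-h_w=\big(sA^{-1}+(1-s)t^{-1}\big)^{-1}.
\end{equation}

\begin{lemma}\label{lem:single}
Let $(a,b)\in\bA$ and $\omega\ge0$. The function $(w-a)^2\omega(k_w)$ is non-decreasing on $(b,\infty)$, and
\[
\varphi(\omega)=\sup_{w>b}\omega(h_w)\ \ge\ \omega(a-\ell).
\]
The supremum is attained at every zero of $\omega(k_w)$.
\end{lemma}

\begin{proof}
For $x\le b$,
\[
\frac{\partial}{\partial w}\big[(w-a)^2k_w(x)\big]=\frac{2(b-x)(a-x)^2(w-a)}{(w-x)^3}\ge0 .
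\]
So $\omega(k_w)$ changes sign at most once, from negative to positive. Since $\omega(h_w)=\int_w^\infty\omega(k_u)\,du$, the formula for $\varphi$ and the claim about zeros follow. For the inequality let $w\downarrow b$. Then $h_w(x)\to a-x$ boundedly for $x<b$ in the spectrum of $\ell$, while $h_w(b)=0\ge a-b$.
\end{proof}

\begin{lemma}[Upper bound]\label{lem:upper}
For every $(a,b)\in\bA$, we have $G(R)\le\frac R2(b-a)+\Phi(a,b)$.
\end{lemma}

\begin{proof}
Suppose first that $a<b$ and $b>\lmax$. Let $\nu$ be feasible, and choose $\delta$ as in \eqref{eq:jordan}. Let $(\pi,\Omega)$, $(\pi_1,\Omega_1)$ and $(\pi_2,\Omega_2)$ be the cyclic (GNS) representations of $\mu$, $\nu$ and $\delta$. Since $\mu(x^*x)\le\nu(x^*x)+\delta(x^*x)$, the map
\[
\pi_1(x)\Omega_1\oplus\pi_2(x)\Omega_2\longmapsto\pi(x)\Omega
\]
is a well-defined contraction. Extend it by continuity to the closure of its domain, which is a reducing subspace, and by zero on the orthogonal complement. The two blocks $C_1,C_2$ of the extension satisfy
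\[
C_i\pi_i(x)=\pi(x)C_i,\qquad \Omega=C_1\Omega_1+C_2\Omega_2,\qquad C_1C_1^*+C_2C_2^*\le1 .
\]
Hence $S=C_1C_1^*$ commutes with $\pi(\cN)$, and $0\le S\le1$. The operator $Q=S\pi(A)^{-1}+(1-S)/t$ is positive and invertible. With $\eta=Q^{-1}\Omega$, the Cauchy--Schwarz inequality gives
\begin{align*}
\langle\eta,\Omega\rangle^2
&=\big|\langle C_1^*\eta,\Omega_1\rangle+\langle C_2^*\eta,\Omega_2\rangle\big|^2\\
&\le\Big(\langle C_1^*\eta,\pi_1(A)^{-1}C_1^*\eta\rangle+t^{-1}\|C_2^*\eta\|^2\Big)\big(\nu(A)+t\delta(1)\big)\\
&\le\langle\eta,Q\eta\rangle\,\big(\nu(A)+tR/2\big).
\end{align*}
As $\langle\eta,Q\eta\rangle=\langle\eta,\Omega\rangle=\langle\Omega,Q^{-1}\Omega\rangle$, we obtain
\begin{equation}\label{eq:up}
(\nu-\mu)(\ell)=\mu(A)-\nu(A)\le\frac{tR}2+\big\langle\Omega,(\pi(A)-Q^{-1})\Omega\big\rangle .
\end{equation}

Now $S$ is a norm limit of finite sums $\sum_js_jE_j$, where $s_j\in(0,1)$ and the $E_j$ are spectral projections of $S$ with sum $1$. The functionals $\mu_j=\langle E_j\Omega,\pi(\cdot)E_j\Omega\rangle$ form a decomposition of $\mu$. If $S$ is replaced by such a sum, then by \eqref{eq:harm} the last term of \eqref{eq:up} becomes $\sum_j\mu_j(h_{w_j})$, where $w_j$ corresponds to $s_j$. By Lemma \ref{lem:single} this is at most $\Phi(a,b)$. The term is norm continuous in $S$, so the claim follows.

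For general $(a,b)\in\bA$, apply the result to $(a,b+\epsilon)$. For $x\le b<w$,
\[
(a-x)\left[\frac{b+\epsilon-x}{w+\epsilon-x}-\frac{b-x}{w-x}\right]
=\epsilon\,\frac{a-x}{w-x}\,\frac{w-b}{w+\epsilon-x}\le\epsilon .
\]
Lemma \ref{lem:single} therefore gives $\Phi(a,b+\epsilon)\le\Phi(a,b)+\epsilon$. Let $\epsilon\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:dual}
There are $y\in\cN$, $m\in\mathbb R$ and $\tau\ge0$ such that
\begin{equation}\label{eq:cert}
y\ge0,\qquad\|\ell+y-m\|\le\tau,
\end{equation}
and $\mu(y)+R\tau\le G(R)$.
\end{lemma}

\begin{proof}
On the real Banach space of Hermitian functionals, define
\[
f(\xi)=\sup\{(\nu-\mu)(\ell):\nu\text{ a state},\ \|\nu-\mu-\xi\|_{TV}\le R\},
\]
with $\sup\emptyset=-\infty$. This function is concave and bounded above, and it is non-negative for $\|\xi\|_{TV}\le R$. It therefore has a continuous supergradient at $0$. That is, there is a self-adjoint $x\in\cN$ with $f(\xi)\le G(R)+\xi(x)$ for all $\xi$.

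Take $\xi=\nu-\mu-\eta$, where $\nu$ is any state and $\eta$ is Hermitian with $\|\eta\|_{TV}\le R$. This gives
\[
(\nu-\mu)(\ell-x)+\eta(x)\le G(R).
\]
Let $m$ be the top of the spectrum of $\ell-x$. The supremum over $\nu$ and $\eta$ yields $\mu(m-\ell+x)+R\|x\|\le G(R)$. Put $y=m-\ell+x$ and $\tau=\|x\|$.
\end{proof}

\begin{lemma}[Lower bound]\label{lem:lower}
If \eqref{eq:cert} holds, then $(a,b)=(m-\tau,m+\tau)$ belongs to $\bA$, and $\Phi(a,b)\le\mu(y)$.
\end{lemma}

\begin{proof}
We have $\ell\le\ell+y\le b$, so $(a,b)\in\bA$. The operator $X=A-y$ satisfies $0\le X\le A$ and $X\le t$. We claim that $h_w\le y$ for every $w>b$.

If $t=0$, then $y=A$ and $h_w=A^2(A+w-b)^{-1}\le A$. If $t>0$, then \eqref{eq:id} gives, for every vector $v$,
\begin{align*}
\langle v,Xv\rangle&=\big\|\sqrt s\,X^{1/2}U_wv+\sqrt{1-s}\,X^{1/2}V_wv\big\|^2\\
&\le\langle U_wv,XU_wv\rangle+\langle V_wv,XV_wv\rangle\\
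&\le\langle v,(AU_w^2+tV_w^2)v\rangle=\langle v,(A-h_w)v\rangle .
\end{align*}
This proves the claim. By Lemma \ref{lem:single}, every decomposition satisfies $\sum_j\varphi(\mu_j)\le\sum_j\mu_j(y)=\mu(y)$.
\end{proof}

Lemmas \ref{lem:dual} and \ref{lem:lower} supply a pair $(a,b)\in\bA$ with $\frac R2(b-a)+\Phi(a,b)\le G(R)$. With Lemma \ref{lem:upper}, this proves part (1) of Theorem \ref{thm:main}.

\subsection{The Explicit Formula}\label{sub:explicit}

For every $(a,b)\in\bA$,
\begin{equation}\label{eq:chain}
\varphi(\mu)\le\Phi(a,b)\le\Psi(a,b)\le\mu\big((a-\ell)^+\big).
\end{equation}
The first inequality uses the trivial decomposition. The second holds because, for each $w$, the sum of those $\mu_j$ with $\mu_j(k_w)>0$ is dominated by $\mu$. The third follows from $\pos_\mu(k)\le\mu(k^+)$ and $\int_b^\infty k_w(x)^+dw=(a-x)^+$ for $x\le b$. In particular, $G\le W\le\Gcl$.

In passing from $\Phi$ to $\Psi$, we allow a different decomposition for each $w$. The next lemma shows that little is lost if the two levels are moved slightly apart.

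\begin{lemma}\label{lem:resolvent}
If \eqref{eq:cert} holds and $c>1$, then $(a,b)=(m-c\tau,m+c\tau)$ belongs to $\bA$, and
\[
\Psi(a,b)\le c\,\artanh(1/c)\,\mu(y).
\]
\end{lemma}

\begin{proof}
As before, $b\ge m+\tau\ge\lmax$. Put $g=m-\ell$, so that $\|g-y\|\le\tau$. For $w>b$ put $\zeta=w-m>0$. We show that
\begin{equation}\label{eq:key}
k_w=\frac{g^2-c^2\tau^2}{(g+\zeta)^2}\ \le\ \frac{c^2y^2}{c^2(y+\zeta)^2-\zeta^2},
\end{equation}
although $g$ and $y$ need not commute.

Given a vector $v$, let $u=(g+\zeta)^{-1}v$ and $p=gu$. Then $v=p+\zeta u$, so
\[
\zeta(g-y)u=(y+\zeta)p-yv .
\]
Set $N=c(y+\zeta)/\zeta$ and $q=(c/\zeta)yv$. Then $N\ge c>1$, and the last identity gives $\|Np-q\|=c\|(g-y)u\|\le c\tau\|u\|$. Therefore
\begin{align*}
\langle v,k_wv\rangle=\|p\|^2-c^2\tau^2\|u\|^2
&\le\|p\|^2-\|Np-q\|^2\\
&=-\langle p,(N^2-1)p\rangle+2\operatorname{Re}\langle p,Nq\rangle-\|q\|^2\\
&\le\langle Nq,(N^2-1)^{-1}Nq\rangle-\|q\|^2\\
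&=\langle q,(N^2-1)^{-1}q\rangle ,
\end{align*}
where the second inequality follows by completing the square. Substituting $N$ and $q$ gives \eqref{eq:key}.

The right side of \eqref{eq:key} is positive, so its expectation under $\mu$ bounds $\pos_\mu(k_w)$. For a scalar $\lambda\ge0$,
\[
\int_0^\infty\frac{c^2\lambda^2\,d\zeta}{\big(c\lambda+(c-1)\zeta\big)\big(c\lambda+(c+1)\zeta\big)}
=\frac{c\lambda}2\log\frac{c+1}{c-1}=c\,\artanh(1/c)\,\lambda .
\]
Integrate this identity against the spectral distribution of $y$ under $\mu$.
\end{proof}

Choose $c=\coth1$, so that $\artanh(1/c)=1$. With $y,m,\tau$ from Lemma \ref{lem:dual},
\[
W(R)\le cR\tau+c\mu(y)\le cG(R).
\]
This proves part (2) of Theorem \ref{thm:main}.

\begin{proof}[Proof of Theorem \ref{thm:main}, part (3)]
(a) The elements $z$ with $\mu(zx)=\mu(xz)$ for all $x$ form a von Neumann subalgebra. It contains $\ell$, and hence the spectral projection $E=1_{\{\ell<a\}}$. So $\mu_1=\mu(E\cdot E)$ and $\mu_2=\mu((1-E)\cdot(1-E))$ form a decomposition. Since $\mu_1(k_w)=\mu(k_w^+)$, we get $\varphi(\mu_1)=\mu((a-\ell)^+)$. By \eqref{eq:chain}, $\Phi=\Psi=\mu((a-\ell)^+)$. It is then optimal to take $b=\lmax$, which gives \eqref{eq:cl}.

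(b) Every $0\le\omega\le\mu$ is a multiple of $\mu$. Hence $\Psi=\varphi(\mu)$, and \eqref{eq:chain} applies.

(c) If the density is $\psi\psi^*$, then $\pos_\mu(k)=\int(\psi^*k\psi)^+d\sigma$. Given finitely many values of $w$, partition $\Sigma$ according to the signs of the functions $\psi^*k_w\psi$. The restrictions $\mu_j$ of $\mu$ to the cells satisfy $\sum_j(\mu_j(k_w))^+=\pos_\mu(k_w)$ at those values. Both sides are $1$-Lipschitz functions of $k_w$, and $k_w$ is norm continuous in $w$. Taking fine nets in compact subintervals of $(b,\infty)$ gives $\Phi\ge\Psi$.

(d) Let $(e_j)$ be a common orthonormal eigenbasis. It diagonalizes every $\mu^{1/2}k_w\mu^{1/2}$, so the decomposition $\mu_j=\mu^{1/2}e_je_j^*\mu^{1/2}$ attains $\Psi$.
\end{proof}

\begin{remark}
Parts (1) and (2), with an infimum in \eqref{eq:exact}, extend to a self-adjoint $\ell$ affiliated with $\cN$ that is bounded only from above and has $\mu(\ell)>-\infty$. This covers the least mean energy on a trace norm ball around a state of finite energy, as considered in \cite{Shirokov}. To prove it, let $\ell_n=\max(\ell,-n)$, with extremum pay-off $D_n^+\ge D^+$. We show that both sides converge as $n\to\infty$.

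Choose feasible $\nu_n$ with $\nu_n(\ell_n)\ge\max\{D_n^+(R)-1/n,\ \mu(\ell)\}$, and let $E_n=1_{\{\ell>-n\}}$. Then $\nu_n(1-E_n)\le(\lmax-\mu(\ell))/(\lmax+n)\to0$. By Cauchy--Schwarz, the state $\nu_n'=\nu_n(E_n\cdot E_n)/\nu_n(E_n)$ satisfies $\|\nu_n'-\nu_n\|_{TV}\to0$. Also $\nu_n'(\ell)\ge\nu_n(\ell_n)$. The finite concave function $D^+$ is continuous at $R>0$, so $D_n^+(R)\to D^+(R)$.

The choice $a=b=\lmax$ bounds all the infima by $\lmax-\mu(\ell)$. So only pairs with $a\ge a_0=\lmax-2(\lmax-\mu(\ell))/R$ matter. The function $k_w(x)$ decreases for $x<a$. Hence, for $n>-a_0$, the operator $k_w(\ell)-k_w(\ell_n)$ is positive, and its expectation under $\mu$ integrates to $\mu(\ell_n-\ell)$. Truncation therefore changes $\Phi$ and $\Psi$ by at most $\mu(\ell_n-\ell)\to0$, uniformly over these pairs.
\end{remark}

\subsection{Equivalent Extremum Problem of $R^-(D)$}

\begin{corollary}
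Form $\bA$, $\Phi$ and $\Psi$ with the pay-off $-\ell$, and put $\gamma=\mu(\ell)-D$. The solution of Problem \ref{p2} is
\[
R^-(D)=\sup_{(a,b)\in\bA,\ a<b}\frac{2\big(\gamma-\Phi(a,b)\big)}{b-a}.
\]
If $\widehat R(\gamma)$ denotes the same supremum with $\Psi$ in place of $\Phi$, then $\widehat R(\gamma)\le R^-(D)\le\widehat R(\gamma\coth1)$.
\end{corollary}

\begin{proof}
Let $G$ be the gain for $-\ell$. It is continuous and concave, with $G(0+)=0$ and $G(2)>\gamma>0$. It increases strictly until it reaches $G(2)$. Thus $R^-(D)$ is the unique solution of $G(R)=\gamma$.

By \eqref{eq:exact}, $G(R)\ge\gamma$ if and only if $\frac R2(b-a)+\Phi(a,b)\ge\gamma$ on $\bA$. Pairs with $a=b$ impose no condition, since $\Phi(a,a)\ge G(2)>\gamma$. This proves the formula, and $\Phi\le\Psi$ gives the lower bound.

For the upper bound, take $y,m,\tau$ from Lemma \ref{lem:dual} at $R=R^-(D)$. Then $\tau>0$, since otherwise Lemma \ref{lem:lower} would give $\Phi(m,m)\le\gamma$. Lemma \ref{lem:resolvent} with $c=\coth1$ yields $\widehat R(c\gamma)\ge(\gamma-\mu(y))/\tau\ge R^-(D)$.
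\end{proof}

\section{Characterization of Extremum States in Finite Dimensions}\label{sec:finite}

From now on $\cN=\mathbb C^{n\times n}$, and states are identified with density matrices. Let $r$ be the rank of $\mu$, and let $P^0$ be the eigenprojection of $\ell$ for $\lmax$. The supremum in Problem \ref{p1} is attained. If $D^+(R)=\lmax$, the extremum states are the feasible states supported on $P^0$.

\subsection{Problem \ref{p1}: General Nominal States}

For $a<b$, extend \eqref{eq:UV} to $w=b$ (where $s=0$) and $w=\infty$ (where $s=1$) by
\[
U_b=0,\quad V_b=1,\quad h_b=a-\ell;\qquad U_\infty=1,\quad V_\infty=0,\quad h_\infty=0 .
\]
The identities $\sqrt s\,U_w+\sqrt{1-s}\,V_w=1$ and $AU_w^2+tV_w^2=A-h_w$ remain valid. By Lemma \ref{lem:single}, $\omega(h_w)\le\varphi(\omega)$ for all $w\in[b,\infty]$.

\begin{theorem}\label{thm:states}
A state $\nu$ solves Problem \ref{p1} if there are $(a,b)\in\bA$ with $a<b$, vectors $\psi_1,\dots,\psi_r$ with $\mu=\sum_j\psi_j\psi_j^*$, numbers $w_j\in[b,\infty]$ and a matrix $\nu^0\ge0$ such that
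\begin{subequations}\label{eq:opt}
\begin{align}
&\nu=\sum_{j=1}^rU_{w_j}\psi_j\psi_j^*U_{w_j}+\nu^0,\qquad(b-\ell)\nu^0=0,\\
&\sum_{j=1}^r\|V_{w_j}\psi_j\|^2=\frac R2,\label{eq:optb}\\
&\sum_{j=1}^r\psi_j^*h_{w_j}\psi_j=\Phi(a,b).\label{eq:optc}
\end{align}
\end{subequations}
Conversely, if $D^+(R)<\lmax$, then every solution has this form, and $(a,b)$ may be taken to be any minimizer of \eqref{eq:exact}.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Put $u_j=U_{w_j}\psi_j$ and $v_j=V_{w_j}\psi_j$. Since $\psi_j=\sqrt{s_j}\,u_j+\sqrt{1-s_j}\,v_j$, Cauchy--Schwarz gives $\psi_j\psi_j^*\le u_ju_j^*+v_jv_j^*$. Hence $\mu\le\nu+\sum_jv_jv_j^*$, and $\nu$ is feasible by \eqref{eq:jordan}. Moreover,
\[
\nu(A)+\frac{tR}2=\sum_j\big(u_j^*Au_j+t\|v_j\|^2\big)=\mu(A)-\Phi(a,b).
\]
So $\nu$ attains the upper bound of Lemma \ref{lem:upper}.

\emph{Necessity.} Let $\nu$ be a solution, and let $(a,b)$ minimize \eqref{eq:exact}. Then $a<b$, since otherwise $G(R)=\Phi(a,a)\ge G(2)$. Put $\delta=(\nu-\mu)^-$, and write $\mu=BB^*$ with $B$ of size $n\times r$.

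Douglas' lemma \cite{Douglas} states that $BB^*\le MM^*$ implies $B=MC$ for a contraction $C$. With $M=(\nu^{1/2}\ \ \delta^{1/2})$ it gives
\[
B=\nu^{1/2}C_1+\delta^{1/2}C_2,\qquad C_1^*C_1+C_2^*C_2\le1 .
\]
After multiplying $B,C_1,C_2$ on the right by a unitary, we may assume $C_1^*C_1=\diag(s_1,\dots,s_r)$. Let $w_j$ correspond to $s_j$. With $(e_j)$ the standard basis, set
\[
\psi_j=Be_j,\qquad u_j=\frac{\nu^{1/2}C_1e_j}{\sqrt{s_j}},\qquad v_j=\frac{\delta^{1/2}C_2e_j}{\sqrt{1-s_j}} .
\]
If a denominator vanishes, so does its numerator, and the quotient is read as zero. The matrices with columns $C_1e_j/\sqrt{s_j}$ and $C_2e_j/\sqrt{1-s_j}$ are contractions. Consequently
\[
\nu^0:=\nu-\sum_ju_ju_j^*\ge0,\qquad\sum_j\|v_j\|^2\le\Tr\delta\le R/2 .
\]

For $0<s_j<1$, the function $u^*Au+t\|v\|^2$ is strictly convex on the affine set $\sqrt{s_j}\,u+\sqrt{1-s_j}\,v=\psi_j$, which contains $(u_j,v_j)$. Its stationarity condition $\sqrt{1-s_j}\,Au=\sqrt{s_j}\,tv$ holds at $(U_{w_j}\psi_j,V_{w_j}\psi_j)$. This point is therefore the unique minimizer. For $s_j\in\{0,1\}$, the pair $(u_j,v_j)$ equals this point by construction. Hence
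\begin{align*}
\mu(A)-\Phi(a,b)=\nu(A)+\frac{tR}2
&\ge\Tr\nu^0A+\sum_j\big(u_j^*Au_j+t\|v_j\|^2\big)\\
&\ge\mu(A)-\sum_j\psi_j^*h_{w_j}\psi_j\ \ge\ \mu(A)-\Phi(a,b).
\end{align*}
Equality holds at every step, and this gives \eqref{eq:opt}.
\end{proof}

By \eqref{eq:optc}, each $w_j$ maximizes $\psi_j^*h_w\psi_j$. So each component is removed ($w_j=b$), kept ($w_j=\infty$), or filtered by the resolvent at a root of the scalar equation $\psi_j^*k_w\psi_j=0$.

To recover \cite[Theorem IV.1]{CTLC}, let $\mu$ and $\ell$ be diagonal with $R/2<1-\mu(P^0)$. Take $b=\lmax$, let $a$ minimize \eqref{eq:cl}, and let the $\psi_j$ be multiples of coordinate vectors. Letters with $\ell_j<a$ are removed and letters with $\ell_j>a$ are kept. At $\ell_j=a$ every $w$ is optimal, and $U_w^2=s$ retains the fraction of mass required by \eqref{eq:optb}. The term $\nu^0$ puts mass $R/2$ on the highest level set.

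\subsection{Problem \ref{p1}: Pure Nominal States}

Let $\mu=\psi\psi^*$, $\alpha=R/2$ and $p^0=\|P^0\psi\|^2$. For $z>0$ define
\[
f_z=\frac z{z+\lmax-\ell},\qquad q_1(z)=\psi^*f_z\psi,\qquad q_2(z)=\psi^*f_z^2\psi .
\]

\begin{theorem}\label{thm:pure}
If $\alpha^2\ge1-p^0$, then $D^+(R)=\lmax$. Otherwise there is a smallest $z>0$ satisfying
\begin{equation}\label{eq:z}
q_1(z)\ge1-\alpha\qquad\text{and}\qquad q_1(z)^2\ge(1-\alpha^2)\,q_2(z).
\end{equation}
At this $z$, put $\kappa=\alpha(1-\alpha)/\big(q_1^2-(1-\alpha)q_2\big)$. Then
\[
D^+(R)=\lmax-\kappa z\,(q_1-q_2).
\]
For any unit vector $e$ with $P^0e=e$, an extremum state is
\[
\nu=\kappa\,f_z\psi\psi^*f_z+(1-\kappa q_2)\,ee^* .
\]
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

\section{Relation to Commutative Bounds}\label{sec:relation}

The distribution of $\ell$ under $\mu$ is given by the weights $p_i=\mu(P_i)$. The value $\Gcl$ depends only on this distribution. So do the moment bounds of \cite{Weber}, which apply to Problem \ref{p1} through the usual comparison of fidelity with trace distance. We now determine how much the distribution reveals about $G$.

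Let $\Gp$ be the gain given by Theorem \ref{thm:pure} for $\psi=\sum_i\sqrt{p_i}\,e_i$, where $e_i$ is a unit vector in the range of $P_i$.

\begin{proposition}\label{prop:law}
For every $R>0$,
\[
\Gp(R)\le G(R)\le W(R)\le\Gcl(R).
\]
Each of the two outer values is the gain of some nominal state with the weights $p_i$. Moreover, $G(R)=\Gcl(R)$ for all $R\in(0,2]$ if and only if $\mu\ell=\ell\mu$.
\end{proposition}

\begin{proof}
The number $\varphi(\mu)$ depends only on the weights, and it equals $\Phi$ for the state $\psi\psi^*$. The inequalities thus follow from \eqref{eq:exact} and \eqref{eq:chain}. The outer values are attained by $\psi\psi^*$ and by $\sum_iP_i\mu P_i$. Commutation implies $G=\Gcl$ by Theorem \ref{thm:main}.

Conversely, assume $G=\Gcl$. Let $a<\lmax$ lie outside the spectrum of $\ell$, and put $E=1_{\{\ell<a\}}$. It suffices to show that $E$ commutes with $\mu$. This is clear if $\mu(E)=0$.

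Otherwise take $R=2\mu(E)$. The convex function in \eqref{eq:cl} has zero derivative at $a$, so $a$ minimizes it. Let $\nu$ be an extremum state and $y=(a-\ell)^+$. Since $a\le\ell+y\le\lmax$,
\[
G(R)=(\nu-\mu)(\ell+y)+\mu(y)-\nu(y)\le\Gcl(R)-\nu(y).
\]
Thus $\nu(y)=0$, and so $\nu E=0$. For $\xi=\mu-\nu$ we get $\xi(E)=R/2\ge\xi^+(1)$, which forces $\xi^+(1-E)=\xi^-(E)=0$. Hence $E$ commutes with $\xi$ and with $\nu$, and therefore with $\mu$.
\end{proof}

\section{Examples}\label{sec:examples}

Example A displays the two regimes of Theorem \ref{thm:pure}. Example B separates $G$ from both bounds of Proposition \ref{prop:law}. Example C shows that $G=W$ can fail.

\subsection{Example A}

Let $\ell=\diag(1,0)$ and $\psi=(\sqrt p,\sqrt{1-p})$ with $0<p<1$. Write $\alpha=R/2$. When $q_1=1-\alpha$, one has $q_2=1-2\alpha+\alpha^2/(1-p)$. The second condition in \eqref{eq:z} then holds exactly when $\alpha\le1-2p$. For $1-2p<\alpha<\sqrt{1-p}$ the second condition is the binding one, and $\nu$ is obtained by rotating $\psi$ towards $(1,0)$ through the angle $\arcsin\alpha$. Hence
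\[
G(R)=\begin{cases}
\alpha,&\alpha\le1-2p,\\
(1-2p)\alpha^2+2\alpha\sqrt{p(1-p)(1-\alpha^2)},&1-2p\le\alpha\le\sqrt{1-p},\\
1-p,&\alpha\ge\sqrt{1-p}.
\end{cases}
\]
For $p=1/2$ and $R=6/5$ we find $z=1/6$, $(a,b)=(0.7,\,1.05)$ and $\Phi(a,b)=0.27$. Formula \eqref{eq:exact} gives $G=0.21+0.27=0.48$, whereas $\Gcl=0.5$. Unlike in the commutative solution, the upper level $b$ lies strictly above $\lmax$.

\subsection{Example B}

Let $\ell=\diag(1,1,0)$ and $0<\epsilon<1/2$. Take
\[
\mu=(1-\epsilon)e_1e_1^*+\epsilon\,\psi\psi^*,\qquad\psi=\sqrt{1-\epsilon}\,e_2+\sqrt\epsilon\,e_3 .
\]
Case (d) of Theorem \ref{thm:main} applies, so $G=W$. Put $\tau=\sqrt{\epsilon(1-\epsilon)}$ and $(a,b)=(1-\epsilon-\tau,\,1-\epsilon+\tau)\in\bA$. Then $k_w(1)\le0$. By Lemma \ref{lem:single}, $(w-a)^2\psi^*k_w\psi$ increases to $\psi^*(b-\ell)(a-\ell)\psi=0$. Thus $\Psi(a,b)=0$ and $G(R)\le R\tau$.

Applying Example A to the component $\psi$, with radius $R/\epsilon$, gives $G(R)\ge R\tau+o(R)$. Example A also gives $\Gp$, with $p=1-\epsilon^2$. As $R\downarrow0$, therefore,
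\[
\frac{\Gp(R)}R\to\epsilon\sqrt{1-\epsilon^2},\qquad
\frac{G(R)}R\to\sqrt{\epsilon(1-\epsilon)},\qquad
\frac{\Gcl(R)}R\to\frac12 .
\]
These are the gains of three states under which $\ell$ has the same distribution. Their ratios are unbounded as $\epsilon\downarrow0$.

\subsection{Example C}

Let $\ell=\diag(1,0)$, and let $\mu$ be positive definite and not diagonal. By Proposition \ref{prop:law}, $G(R)<\Gcl(R)$ for some $R$. In particular $D^+(R)<\lmax$. We show that $G(R)<W(R)$.

The function $\Psi$ is lower semicontinuous, by Fatou's lemma in the variable $w-b$. It also satisfies $\Psi\ge(a-\mu(\ell))^+$. Hence the infimum defining $W(R)$ is attained at some $(a,b)$. Suppose that $G(R)=W(R)$. Then $(a,b)$ minimizes \eqref{eq:exact}, and $\Phi(a,b)=\Psi(a,b)$.

The signs of the eigenvalues of $k_w$ do not depend on $w$. If $k_w$ were semidefinite, we would have $\Psi=\mu((a-\ell)^+)$ and $W(R)\ge\Gcl(R)$, a contradiction. So $0<a<1<b$, and $K_w=\mu^{1/2}k_w\mu^{1/2}$ has one eigenvalue of each sign.

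By Theorem \ref{thm:states}, $\Phi(a,b)$ is attained by vectors $\mu^{1/2}v_1,\mu^{1/2}v_2$, where $(v_1,v_2)$ is an orthonormal basis. The equality $\Phi=\Psi$ gives $\sum_j(v_j^*K_wv_j)^+=\Tr K_w^+$ for all $w>b$. Thus this basis diagonalizes every $K_w$. Since $k_w(0)/k_w(1)$ is not constant, it diagonalizes both $\mu^{1/2}P^0\mu^{1/2}$ and $\mu^{1/2}(1-P^0)\mu^{1/2}$. These matrices have rank one and an invertible sum, so their product vanishes. Then $P^0\mu(1-P^0)=0$, contrary to the choice of $\mu$.

\section{Conclusion}

We have extended the water-filling theorem of \cite{CTLC} from probability vectors to arbitrary normal states. The level sets of the pay-off are replaced by a decomposition of the nominal state, and draining is replaced by a resolvent filter. For a general mixed state, the exact formula \eqref{eq:exact} retains a supremum over decompositions. The explicit formula $W$ removes that supremum, at no cost in the cases of Theorem \ref{thm:main}(3) and at a cost of at most the factor $\coth1$ in general. By Example C this factor cannot be replaced by $1$. We do not know its optimal value.

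\appendix[Proof of Theorem \ref{thm:pure}]

There is a unit vector $e'$ in the range of $P^0$ with $|\psi^*e'|^2=p^0$. Its state lies at distance $2\sqrt{1-p^0}$ from $\psi\psi^*$. This proves the first assertion.

Let $\alpha^2<1-p^0$. As $z\to\infty$, both $q_1$ and $q_2$ tend to $1$, so \eqref{eq:z} holds for large $z$. As $z\downarrow0$, both tend to $p^0$. Then the first condition fails if $p^0=0$, and the second fails if $p^0>0$. By continuity a smallest $z>0$ exists, and at least one of the two conditions is an equality there.

At this $z$, put
\[
\lambda=\frac{1-\alpha}{q_1}\in(0,1],\qquad F=\lambda f_z,\qquad s=\frac{\psi^*F(1-F)\psi}{\alpha}.
\]
We have $0<F\le1$ and $\psi^*(1-F)\psi=\alpha>0$. It follows that $0<s<1$ and
\begin{equation}\label{eq:app}
\psi^*(1-F)^2\psi=(1-s)\alpha .
\end{equation}
Define
\[
w=\lmax+z,\qquad b=w-\lambda z,\qquad a=w-\lambda z/s .
\]
Then $(a,b)\in\bA$, $a<b<w$, $s=(w-b)/(w-a)$ and $F=(w-b)(w-\ell)^{-1}$. Hence
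\[
U_w=\frac F{\sqrt s},\qquad V_w=\frac{1-F}{\sqrt{1-s}},\qquad k_w=(1-F)\Big(1-\frac Fs\Big).
\]

We now check \eqref{eq:opt}. By \eqref{eq:app}, $\|V_w\psi\|^2=\alpha$. Next, $\psi^*k_w\psi=\alpha-\alpha=0$. By Lemma \ref{lem:single} and the purity of $\mu$, this gives $\psi^*h_w\psi=\varphi(\mu)=\Phi(a,b)$.

From $s\alpha=1-\alpha-\lambda^2q_2$ we obtain $\lambda^2/s=\kappa$. Thus $\kappa>0$ and $U_w=\sqrt\kappa\,f_z$. The inequality $\kappa q_2\le1$ is equivalent to the second condition in \eqref{eq:z}, and likewise for equality. So $\nu^0=(1-\kappa q_2)ee^*$ is positive semidefinite and $\nu$ is a state.

If the first condition in \eqref{eq:z} is an equality, then $\lambda=1$ and $b=\lmax$. If the second is, then $\nu^0=0$. In both cases $(b-\ell)\nu^0=0$, and $\nu$ is optimal by Theorem \ref{thm:states}. Finally, $(\lmax-\ell)f_z=z(1-f_z)$ gives $\lmax-\nu(\ell)=\kappa z(q_1-q_2)$. \hfill$\square$

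\begin{thebibliography}{99}

\bibitem{CTLC} C.~D. Charalambous, I.~Tzortzis, S.~Loyka, and T.~Charalambous, ``Extremum problems with total variation distance and their applications,'' arXiv:1301.4763, 2013.

\bibitem{TCC} I.~Tzortzis, C.~D. Charalambous, and T.~Charalambous, ``Dynamic programming subject to total variation distance ambiguity,'' arXiv:1402.1009, 2014.

\bibitem{JG} R.~Jiang and Y.~Guan, ``Risk-averse two-stage stochastic program with distributional ambiguity,'' \emph{Oper. Res.}, vol.~66, no.~5, pp. 1390--1405, 2018.

\bibitem{Shapiro} A.~Shapiro, ``Distributionally robust stochastic programming,'' \emph{SIAM J. Optim.}, vol.~27, no.~4, pp. 2258--2275, 2017.

\bibitem{KSW} D.~Kuhn, S.~Shafiee, and W.~Wiesemann, ``Distributionally robust optimization,'' arXiv:2411.02549, 2024.

\bibitem{Takesaki} M.~Takesaki, \emph{Theory of Operator Algebras I}. New York: Springer, 1979.

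\bibitem{RBH} H.~Rahimian, G.~Bayraksan, and T.~Homem-de-Mello, ``Identifying effective scenarios in distributionally robust stochastic programs with total variation distance,'' \emph{Math. Program.}, vol.~173, pp. 393--430, 2019.

\bibitem{DeBock} J.~De~Bock, ``Computing lower expectations with respect to total variation distance and chi-squared divergence balls,'' arXiv:2605.30091, 2026.

\bibitem{SC} P.~Skrzypczyk and D.~Cavalcanti, \emph{Semidefinite Programming in Quantum Information Science}, arXiv:2306.11637, 2023.

\bibitem{HD} E.~P. Hanson and N.~Datta, ``Maximum and minimum entropy states yielding local continuity bounds,'' arXiv:1706.02212, 2017.

\bibitem{Shirokov} M.~E. Shirokov, ``Local lower bounds on characteristics of quantum and classical systems,'' arXiv:2210.11462, 2022.

\bibitem{Weber} M.~Weber, A.~Anand, A.~Cervera-Lierta, J.~S. Kottmann, T.~H. Kyaw, B.~Li, A.~Aspuru-Guzik, C.~Zhang, and Z.~Zhao, ``Toward reliability in the NISQ era: Robust interval guarantee for quantum measurements on approximate states,'' arXiv:2110.09793, 2021.

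\bibitem{RB} L.~Rey-Bellet, ``Quantum robustness via sandwiched R\'enyi divergences,'' arXiv:2611.12738, 2026.

\bibitem{Douglas} R.~G. Douglas, ``On majorization, factorization, and range inclusion of operators on Hilbert space,'' \emph{Proc. Amer. Math. Soc.}, vol.~17, pp. 413--415, 1966.

\bibitem{DR} N.~Datta and R.~Renner, ``Smooth entropies and the quantum information spectrum,'' \emph{IEEE Trans. Inform. Theory}, vol.~55, no.~6, pp. 2807--2815, 2009.

\bibitem{Kahan} W.~Kahan, ``Circumscribing an ellipsoid about the intersection of two ellipsoids,'' \emph{Canad. Math. Bull.}, vol.~11, pp. 437--441, 1968.

\bibitem{Frenkel} P.~E. Frenkel, ``Integral formula for quantum relative entropy implies data processing inequality,'' \emph{Quantum}, vol.~7, art. 1102, 2023.

\bibitem{HT} C.~Hirche and M.~Tomamichel, ``Quantum R\'enyi and $f$-divergences from integral representations,'' \emph{Commun. Math. Phys.}, vol.~405, art. 208, 2024.

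\end{thebibliography}

\end{document}
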